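# Exact Sampling by Branching, for Hit and Run and Other Reversible Chains with a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Q$ be a Markov kernel, reversible with respect to $\phi$, whose spectral gap is known to be at least $\gamma$. Suppose we can draw from a law proportional to $s\,d\phi$ and toss $s(x)$-coins, where $\int s\,d\phi$ is known to be at least $p$. Running the chain on a random tree then gives an exact draw from $\phi$, after at most $24/(\gamma p)$ steps on average. The state space is general, and neither a coupling nor uniform ergodicity is needed. Among procedures that see only the coin tosses, the bound is optimal up to a constant.

As an application, take a convex body in $R^k$ which contains the ball of radius $r$ about the origin and has mean squared norm at most $R^2$, with $r\le R$ known. We obtain an exactly uniform point from an expected $O(k^2(R/r)^2\log^4(kR/r))$ hit and run steps, each using one chord of the body. This application uses a spectral gap theorem of Kook and Vempala.

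## 1. Introduction

The hit and run process for a density $f$ on $R^k$ draws a uniformly oriented line through its current position, and resamples the position from $f$ along that line. Diaconis and Freedman (1998) prove that the process converges for every $f$, from almost every start. They show that Doeblin's condition holds when $f$ is bounded with compact support, and that in general convergence can be as slow as one likes.

The reason for running the process is to get a draw from $f$. When can it deliver one with no error at all, in finite mean time? Under Doeblin's condition $Q_x\ge\epsilon\nu$, splitting the kernel does the job in about $1/\epsilon$ steps. But that condition forces uniform ergodicity, and for hit and run the available $\epsilon$ is exponentially small in $k$. We show that for reversible chains a spectral gap is enough.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\phi)$, and $|x|$ for Euclidean length. The assumptions are as follows.

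(1) $Q$ is a kernel on a standard Borel space $\mathcal X$, and $\phi$ is a probability such that $\phi(dx)Q_x(dy)$ is symmetric. Given $x$, we can draw from $Q_x$; this is a *step*.

(2) We know a $\gamma>0$ such that $\langle u,(I-Q)u\rangle\ge\gamma\operatorname{Var}_\phi u$ for all $u\in L^2(\phi)$.

(3) The function $s:\mathcal X\to[0,1]$ is measurable, and $p_0=\int s\,d\phi>0$. We can draw from $\mu=s\phi/p_0$. Given $x$, we can toss a coin that lands heads with chance $s(x)$.

For instance, $s$ may be the indicator of a box on which $\phi$ can be sampled by rejection. Throughout, real arithmetic and uniform random variables are taken to be exact.

The *branching procedure* has two positive parameters, $a$ and $\lambda$. A trial goes as follows.

(i) Start one particle at a point drawn from $\mu$.

(ii) Each living particle repeatedly chooses one of three actions, with chances in the ratio $a:1:\lambda$. It takes a step; or it tosses the coin at its position, and dies on heads; or it splits into two particles at that position.

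(iii) When all particles are dead, let $y_1,\dots,y_n$ be the positions of the splits. Pick $i$ uniformly from $\{1,\dots,n+2\}$. If $i\le n$, output $y_i$. Otherwise the trial fails.

Independent trials are made until there is an output.

**Theorem 1.** *Assume (1–3), and let $0<p\le p_0$. With $a=1/\gamma$ and $\lambda=p/4$, the branching procedure stops almost surely, and its output has law exactly $\phi$. On average it uses at most $24/(\gamma p)$ steps, $24/p$ tosses, and $12/p$ draws from $\mu$.*

Here is the idea. To turn an excursion of a chain into a stationary draw, one must weight the excursion by its length. That weight is unbounded, so it cannot be imposed by rejection. A tree with $n$ forks, however, has $n+2$ ends, and by reversibility it could have been grown from any one of them. So the tree arrives already weighted by $n+2$, and the remaining correction $n/(n+2)$ is less than 1.

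Consider now any procedure that keeps a list of states. It may append a draw from $\mu$, append a step from a listed state, toss the coin at a listed state, or stop and output a listed state. Call it *blind* if its decisions depend only on the tosses and on its own randomization. The branching procedure is blind.

**Theorem 2.** *Fix $0<\gamma\le1/20$ and $0<p\le1/2$. Suppose a blind procedure is exact for every system satisfying (1–3) with this $\gamma$ and with $p_0\ge p$. For one such system, it takes at least $1/(1280\gamma p)$ steps on average.*

In high dimensions, a good starting law usually comes from annealing. Its density is then known only through a random weight, which may be unbounded and involves an unknown normalizing constant. The next condition covers this case.

(4) $Y$ is a measurable map from a space $\Omega$ to $\mathcal X$. We can draw from a probability $F$ on $\Omega$ (a *forward run*). Given $y$, we can draw from a kernel $B_y$ concentrated on $\{Y=y\}$ (a *backward run*). Put $B=\int B_y\,\phi(dy)$. We can evaluate a function $V\ge0$ such that $dF/dB=V/\rho$ for some constant $\rho$, and we know a $\kappa$ with $\int (V/\rho)^2\,dB\le\kappa$.

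In the simplest case $\Omega=\mathcal X$, and $F$ is a starting law with bounded chi-square distance from $\phi$.

**Theorem 3.** *Assume (1), (2) and (4). Without any knowledge of $\rho$, one can draw exactly from $\phi$ using on average at most $C_\kappa/\gamma$ steps and $C_\kappa$ runs. The constant $C_\kappa$ depends only on $\kappa$.*

**Theorem 4.** *Let $k\ge2$, and let $\phi$ be uniform on a bounded open convex set $K\subset R^k$. Suppose we know $r\le R$ such that $K\supset\{|x|<r\}$ and $\int|x|^2\,d\phi\le R^2$. Then one can draw exactly from $\phi$ using on average at most*
$$C\,k^2(R/r)^2\log^4(kR/r)$$
*hit and run steps, where $C$ is an absolute constant. The steps are taken in $K$ and in auxiliary convex sets of dimension $3k+8$. Each step requires the endpoints of one chord of $K$.*

For $R/r=O(\sqrt k)$, which includes isotropic position, the cost is $k^3$ up to logarithms. That is the order of the Gaussian cooling method for approximate sampling. The constants in Theorems 3 and 4 are large, and no attempt is made to reduce them.

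Sections 2–5 prove the four theorems in order. Section 6 gives examples showing why the gap, reversibility, and more than one path are needed. Section 7 reviews the literature.

## 2. Proof of Theorem 1

In this section (1) and (3) are in force. Let
$$H=a(I-Q)+s,$$
where $s$ acts by multiplication. This is a bounded, non-negative, self-adjoint operator on $L^2(\phi)$, and $H1=s$.

The *life* of a particle runs from its birth until it dies or splits. Put $c=a+1+\lambda$. An action that does not end the life is described by the sub-Markov kernel $S=(aQ+1-s)/c$, which is reversible and has mass at most $1-\lambda/c$. Let
$$G=\frac1c\sum_{j\ge0}S^j=(H+\lambda)^{-1}.$$
Then $\phi(dx)G_x(dy)$ is symmetric. A particle born at $x$ dies in $dy$ with chance $s(y)G_x(dy)$, and splits in $dy$ with chance $\lambda G_x(dy)$. During its life it makes, on average, $aG1(x)$ steps and $G1(x)$ tosses.

Let $e(x)$ be the chance that a particle born at $x$ has finitely many descendants. The next identity holds for all $a$ and $\lambda$.

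**Proposition 1.** *The chance that a trial ends, with an output in the set $A$, is*
$$\frac{\lambda}{3p_0}\int_A e(x)^3\,\phi(dx).$$

**Proof.** A "tree" will be a finite tree whose vertices have degree 1 (leaves) or degree 3 (forks), with a cyclic order on the three edges at each fork. If there are $n$ forks, there are $n+2$ leaves. A tree is *planted* if one leaf is singled out as the root; the other leaves are then *tips*.

In a planted tree, the cyclic order tells which outgoing edge at a fork comes first. So planted trees, up to isomorphism, are just the possible finite family trees of one particle. Edges are lives, forks are splits, and tips are deaths.

*Step 1.* Let $T$ be planted, with root $o$ and $n$ forks. For a particle born at $x_o=x$, the chance of family tree $T$ is
$$e_T(x)=\lambda^n\int\prod_{\text{tips }w}s(x_w)\prod_{u\to w}G_{x_u}(dx_w),$$
the edges being directed away from $o$. Clearly $\sum_Te_T=e$.

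*Step 2.* For any vertex $v$ of $T$, consider the measure
$$\nu_T=\phi(dx_v)\prod_{u\to w}G_{x_u}(dx_w),$$
with the edges now directed away from $v$. This measure does not depend on $v$. Indeed, moving $v$ to a neighbor reverses just one edge, and $\phi(dx)G_x(dy)$ is symmetric.

A trial starts from $\mu=s\phi/p_0$. On the event that its family tree is $T$, the positions of the vertices therefore have the distribution
$$\frac{\lambda^n}{p_0}\prod_{\text{all leaves }w}s(x_w)\;\nu_T .$$
The root now enters in the same way as every other leaf.

*Step 3.* Cut $T$ at a fork $v$. This gives three planted trees $T_1,T_2,T_3$, each rooted at $v$. List them in cyclic order, starting with the one that contains $o$. The map
$$(T,v)\mapsto(T_1,T_2,T_3,o)$$
is a bijection onto triples of planted trees with a marked tip in the first tree. Writing $\nu_T$ from the vertex $v$, we get
$$P\{\text{the tree is }T\text{ and }x_v\in A\}=\frac\lambda{p_0}\int_Ae_{T_1}e_{T_2}e_{T_3}\,d\phi .$$

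*Step 4.* Let $T_i$ have $\ell_i$ tips. The fork $v$ is selected with chance $1/(n+2)=1/(\ell_1+\ell_2+\ell_3)$, and there are $\ell_1$ choices for $o$. The chance of an output in $A$ is therefore
$$\frac\lambda{p_0}\int_A\ \sum_{T_1,T_2,T_3}\frac{\ell_1}{\ell_1+\ell_2+\ell_3}\,e_{T_1}e_{T_2}e_{T_3}\,d\phi .$$
By symmetry, the fraction may be replaced by $1/3$. QED

**Proposition 2.** *Suppose $\langle u,Hu\rangle\ge2\lambda\|u\|^2$ for all $u$. Then the procedure stops almost surely, and its output has law $\phi$. On average it uses at most $6a/\lambda$ steps, $6/\lambda$ tosses, and $3p_0/\lambda$ draws from $\mu$.*

**Proof.** Starting from $x$, the mean number of lives in generation $j$ is $(2\lambda G)^j1(x)$. The operator $2\lambda G$ has norm at most $2/3$. So the sum over $j$ is finite $\phi$-almost everywhere, and $e=1$ almost everywhere for $\phi$, hence for $\mu$. By Proposition 1, a trial succeeds with chance $\lambda/(3p_0)$, and given success the output has law $\phi$.

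Next, $\sum_j(2\lambda G)^jG=(H-\lambda)^{-1}$. Since $s=H1$, the mean number of tosses in a trial is
$$\frac1{p_0}\langle s,(H-\lambda)^{-1}1\rangle=\frac1{p_0}\langle1,H(H-\lambda)^{-1}1\rangle\le\frac2{p_0}.$$
The inequality holds because $t/(t-\lambda)\le2$ for $t\ge2\lambda$. The mean number of steps is $a$ times as large. The mean number of trials is $3p_0/\lambda$, and Wald's identity finishes the proof. QED

**Lemma 1.** *For all $u\in L^2(\phi)$, $\ \operatorname{Var}_\phi u+\int su^2\,d\phi\ge\frac12p_0\|u\|^2$.*

**Proof.** Put $\alpha^2=\int su^2d\phi$ and $\beta^2=\int(1-s)u^2d\phi$, with $\alpha,\beta\ge0$. By the Schwarz inequality,
$$\Big|\int u\,d\phi\Big|\le\alpha\sqrt{p_0}+\beta\sqrt{1-p_0}.$$
So the left side in the lemma is at least
$$\alpha^2+\big(\alpha\sqrt{1-p_0}-\beta\sqrt{p_0}\big)^2.$$
This quadratic form in $(\alpha,\beta)$ has trace 2 and determinant $p_0$. Its smaller eigenvalue is therefore at least $p_0/2$. QED

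Under (2), with $a=1/\gamma$, Lemma 1 gives $\langle u,Hu\rangle\ge\frac12p\|u\|^2$. Proposition 2 applies with $\lambda=p/4$, and Theorem 1 is proved.

Here are three ways to use these results. The first applies to hit and run, which is reversible for every density by Lemmas 1 and 6 of Diaconis and Freedman (1998).

**Corollary 1.** *Let $f$ be a probability density on $R^k$ that we can evaluate. Suppose its hit and run process can be simulated and satisfies (2). Let $g$ be a probability density that we can evaluate and sample, with $\int\min(f,g)\ge p$ for a known $p>0$. Then an exact draw from $f$ takes on average at most $24/(\gamma p)$ steps and $12/p$ draws from $g$.*

**Proof.** Take $s=\min(1,g/f)$ on $\{f>0\}$, so $p_0=\int\min(f,g)$. To draw from $\mu$, propose from $g$ and accept with chance $\min(1,f/g)$. Each draw takes $1/p_0$ proposals on average, and the mean number of draws is $12p_0/p$. QED

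Unlike rejection sampling, this does not require $f/g$ to be bounded. The support of $g$ need not even cover that of $f$.

**Corollary 2.** *Assume (1), (2), and the local Doeblin condition $Q_x\ge\epsilon\nu$ for $x\in C$, where $\epsilon\phi(C)\ge p$ for a known $p>0$. Suppose we can draw from $\nu$, and toss coins with the regeneration chance*
$$\theta(x,y)=\epsilon1_C(x)\frac{d\nu}{dQ_x}(y).$$
*Then an exact draw from $\phi$ takes on average at most $24(1+1/\gamma)/p$ steps.*

**Proof.** At $y$, draw $x$ from $Q_y$ and toss the $\theta(x,y)$-coin. Let $s(y)$ be the chance of heads. By reversibility,
$$s(y)\phi(dy)=\int_x\phi(dx)Q_x(dy)\theta(x,y)=\epsilon\phi(C)\nu(dy).$$
So (3) holds with $\mu=\nu$, and each toss costs one step. QED

**Corollary 3.** *Assume (1). Suppose $QW\le(1-\eta)W+b1_A$ for a finite measurable $W\ge1$ and known $\eta,b>0$. Suppose $\phi(A)>0$, and we can test membership in $A$ and draw from $\phi$ given $A$. Then an exact draw from $\phi$ takes on average at most $12/\eta$ steps and $6b/\eta$ conditional draws.*

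**Proof.** We have
$$2u(x)u(y)\le u(x)^2\frac{W(y)}{W(x)}+u(y)^2\frac{W(x)}{W(y)}.$$
By reversibility,
$$\langle u,Qu\rangle\le\int u^2\,\frac{QW}{W}\,d\phi. \tag{5}$$
Take $s=1_A$ and $a=1/b$. Then $\langle u,Hu\rangle\ge(\eta/b)\|u\|^2$. Use Proposition 2 with $\lambda=\eta/(2b)$. QED

**Remarks.**

(i) A reversible, geometrically ergodic chain has a positive spectral gap (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). So Theorem 1 covers all such chains, once (3) and the bounds $\gamma,p$ are supplied.

(ii) Only the mean running time has been bounded. A long trial must be allowed to finish, since discarding it would bias the output.

## 3. Proof of Theorem 2

Let $P$ be the walk on $\{0,1,\dots\}$ that goes up with chance $1/3$ and down with chance $2/3$, holding at 0 instead of going down. It is reversible for $\pi(t)=2^{-t-1}$. If $W(t)=2^{t/2}$, then $PW=(2\sqrt2/3)W$ off 0. Apply (5) to $u-u(0)$ to see that the gap of $P$ is at least $1-2\sqrt2/3>1/20$.

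Our states are pairs $(t,\xi)$, with a *level* $t$ and a *mark* $\xi\in\{0,1\}$. Put $s(t,\xi)=\xi$. With chance $1-20\gamma$, a step does nothing. Otherwise it is *active*: the level moves by $P$ to some $t'$, and a fresh mark is drawn, equal to 1 with chance $\theta_{t'}$. This chain is reversible, with level distribution $\pi$. Conditioning on the level shows that its gap is at least $\gamma$. We use two systems.

- In system I, $\theta_t=2p$ for all $t$. Here $p_0=2p$.
- In system II, $\theta_0=0$ and $\theta_t=2p$ for $t\ge1$. Here $p_0=p$, and under $\mu$ the level has law $2\pi(t)1\{t\ge1\}$.

Fix the procedure's own randomization, and the sequence of indicators telling which steps are active. These determine the *null run*: the run that results if every fresh mark is 0. (Draws from $\mu$ always have mark 1.) The procedure is blind, so the null run is the same in both systems. Let $D$ be the event that the null run stops after at most $n$ steps. Let $j$ be the number of active steps among the first $n$ indicators, so $Ej=20\gamma n$.

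Work in system II, and condition on a null run in $D$. Carry out its instructions as a fixed list. The state it outputs is at most $n$ steps from a draw from $\mu$. In that many steps, level $n+1$ cannot be reached from level 0. So this state has level $n+1$ with chance exactly $2\pi(n+1)$.

Given all the levels, every fresh mark is 0 with chance at least $1-2pj$. In that case the actual run is the null run. Exactness now gives
$$\pi(n+1)\ge2\pi(n+1)\,E\big[1_D(1-2pj)\big],$$
so $P(D)\le\frac12+40\gamma pn$.

In system I, the actual run follows the null run until a fresh mark equals 1. The chance of such a mark in the first $n$ steps is at most $40\gamma pn$. So the chance of stopping within $n$ steps is at most $\frac12+80\gamma pn$. Take $n=\lfloor1/(320\gamma p)\rfloor$. With chance at least $1/4$, the procedure makes at least $n+1$ steps. QED

## 4. Proof of Theorem 3

We must build a law $\mu$ and a coin $s$ as in (3), with $p_0$ bounded below. An estimate of $\rho$ cannot simply be plugged in, because it is sometimes badly wrong. Instead, the estimation is made part of the draw and part of the coin.

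We use the linear Bernoulli factory of Huber (2016), in the following form.

(6) Let $A>0$ be given, and suppose a coin has unknown chance $q$, with $Aq\le1/2$. Then an $Aq$-coin can be simulated exactly, using on average at most $1+19A$ tosses of the $q$-coin.

For $A\le1$ this is just thinning.

Under $F$, the weight $V$ is positive. Put $J=\lfloor\log_2V\rfloor$ and $q_j=F\{J=j\}$.

**Lemma 2.**

(a) $q_j\le\kappa\rho2^{-j}$ *and* $q_j\le2^{j+1}/\rho$.

(b) $q_iq_j\le2\kappa\,2^{-|i-j|}$.

(c) *Some $j_0$ has $q_{j_0}\ge c_\kappa=1/(12+2\log_2\kappa)$.*

**Proof.** By (4), $\int V\,dF\le\kappa\rho$. Markov's inequality gives the first bound in (a). The second holds because $dF/dB\le2^{j+1}/\rho$ on $\{J=j\}$. For (b), use the first bound on the larger index and the second on the smaller.

In the same way, $F\{V>4\kappa\rho\}\le1/4$ and $F\{V<\rho/4\}\le1/4$. Off these two events, $J$ takes at most $6+\log_2\kappa$ values. This proves (c). QED

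Let $s_j(y)=\int\min(1,V/2^j)\,dB_y$. An $s_j(y)$-coin costs one backward run. Put
$$h(y)=\sum_jq_j^3\,\frac{2^j}\rho\,s_j(y).$$

*The draw.* Make three independent forward runs. If they have a common value $j$ of $J$, make a fourth, and return its $Y$ with chance $\min(1,2^j/V)$. If nothing is returned, try again. Now
$$\min(1,2^j/V)\,dF=\frac{2^j}\rho\min(1,V/2^j)\,dB.$$
So one attempt returns a point in $dy$ with chance $h(y)\phi(dy)$, and the resulting law $\mu$ is proportional to $h\phi$. If all four runs have $J=j_0$, the acceptance chance is at least $1/2$. Hence
$$\int h\,d\phi\ge c_\kappa^4/2,$$
and a draw takes at most $8/c_\kappa^4$ runs on average.

*The coin at $y$.* Make a forward run, and let $i$ be its value of $J$. Choose an integer $d$ with chance $2^{-|d|}/3$. Put $j=i+d$ and
$$A_d=\frac{2^{(|d|+d)/3}}{4\kappa}.$$
A $q_iq_j$-coin costs two forward runs, and $A_dq_iq_j\le1/2$ by Lemma 2(b). Use (6) to toss three independent $A_dq_iq_j$-coins. Also toss an independent $s_j(y)$-coin. Report heads if all four land heads.

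The chance of heads is
$$s(y)=\sum_{i,d}q_i\frac{2^{-|d|}}3\,A_d^3q_i^3q_{i+d}^3\,s_{i+d}(y)
=\frac1{192\kappa^3}\Big(\sum_iq_i^4\,\rho2^{-i}\Big)h(y).$$
By Lemma 2, the sum in parentheses lies between $c_\kappa^5/\kappa$ and 2. Thus $s$ is a constant multiple of $h$, and (3) holds with
$$p_0\ge p=\frac{c_\kappa^9}{384\kappa^4}.$$

Finally, $\sum_d2^{-|d|}A_d<\infty$, which is the reason for using three coins. So the mean number of runs per toss is bounded, uniformly in $y$. Theorem 1 now gives Theorem 3. QED

## 5. Proof of Theorem 4

Rescale so that $r=1$. In this section, $c$ and $C$ are positive absolute constants. Two known results are needed.

(7) (Kook and Vempala, 2026, Theorem 1.1.) Let $n\ge2$. Consider the uniform law on a bounded open convex subset of $R^n$ that contains a unit ball. If its covariance has largest eigenvalue $\Lambda$, then hit and run has spectral gap at least $c/(n^2\Lambda\log n)$.

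(8) (Brascamp and Lieb, 1976.) Suppose a probability density on an open convex set has the form $e^{-U}$, with $\nabla^2U\ge\alpha I$ and $\alpha>0$. Then $\operatorname{Var}u\le\alpha^{-1}E|\nabla u|^2$ for locally Lipschitz $u$.

The hit and run operator is an average of conditional expectations, so it is non-negative definite; see Rudolf and Ullrich (2013). By (7), hit and run on $K$ satisfies (2) with $\gamma=c/(k^2R^2\log k)$. It remains to verify (4) with $\kappa=2$, using runs of the right length.

### The intermediate laws

Let $m=k+4$. For $0\le\beta\le1$, let $\pi_\beta$ have density proportional to
$$f_\beta(x)=(1-\beta|x|^2)_+^m\,1_K(x).$$
Thus $\pi_0=\phi$. For $\beta>0$, $\pi_\beta$ is the $x$-marginal of the uniform law on
$$L_\beta=\{(x,z)\in K\times R^{2m}:|x|^2+|z|^2<1/\beta\}.$$
This set is convex, has dimension $3k+8$, and contains the unit ball. A chord of $L_\beta$ is found from a chord of $K$ by solving a quadratic. The set $L_1$ is the unit ball, so $\pi_1$ can be sampled directly.

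**Lemma 3.** *Let $0<\beta\le1$.*

(a) *Under $\pi_\beta$, $\ \operatorname{Var}u\le E|\nabla u|^2/(2m\beta)$.*

(b) *Hit and run on $L_\beta$ has spectral gap at least $c\beta/(k\log k)$.*

**Proof.** The Hessian of $-m\log(1-\beta|x|^2)$ is at least $2m\beta I$, so (8) gives (a). In particular, under the uniform law on $L_\beta$, the covariance of $x$ is at most $I/(2m\beta)$. The same bound holds for $z$, by rotational symmetry and $|z|^2<1/\beta$. By symmetry again, $x$ and $z$ are uncorrelated. Now use (7). QED

**Lemma 4.** *For $0\le\beta\le1$, $\ \int|x|^2(1-\beta|x|^2)^{-4}\,d\pi_\beta\le6R^2$.*

**Proof.** The case $\beta=0$ is clear. Otherwise we use, twice, the fact that a non-increasing weight cannot raise the mean of a non-decreasing function.

First, with the weight $(1-\beta|x|^2)_+^{m-4}$, the mean of $|x|^2$ over $K$ is at most $R^2$. So the integral in the lemma is at most
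$$R^2\int(1-\beta|x|^2)^{-4}\,d\pi_\beta.$$

Second, the fraction of the sphere of radius $t$ that lies in $K$ is non-increasing in $t$. So the last integral can only grow if $K$ is replaced by $R^k$. Then $\beta|x|^2$ has the beta distribution with parameters $k/2$ and $m+1$, and the integral equals
$$\prod_{j=0}^3\frac{m-j+k/2}{m-j}\le(3/2)^4<6.$$
QED

Let $N$ be the least positive integer with $N\ge1000mR^2(2+\log N)$. Then $N\le CkR^2\log(kR)$. For $0\le i\le N$, put
$$\beta_i=1-i/N,\qquad\phi_i=\pi_{\beta_i}.$$
Thus $\phi_0$ can be sampled directly, and $\phi_N=\phi$. For $1\le i\le N$, put
$$v_i=f_{\beta_{i-1}}/f_{\beta_i},\qquad\rho_i=\int v_i\,d\phi_i,\qquad u_i=v_i/\rho_i=d\phi_{i-1}/d\phi_i,$$
with $0/0=0$. Notice that $0\le v_i\le1$.

**Lemma 5.** *We have $u_i\le2$ for all $i$, and $\sum_{i=1}^N\operatorname{Var}_{\phi_i}u_i\le1/20$.*

**Proof.** Put $\delta=mR^2/N$ and $w=|x|^2/(1-\beta_i|x|^2)$. Where $f_{\beta_i}>0$, we have $v_i=(1-w/N)_+^m$. So
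$$1-v_i\le\frac{mw}N,\qquad|\nabla v_i|\le\frac{2m|x|}{N(1-\beta_i|x|^2)^2}.$$
By Lemma 4, $1-\rho_i\le6\delta\le1/2$. This gives $u_i\le2$.

For $i<N$, Lemmas 3(a) and 4 give
$$\operatorname{Var}_{\phi_i}v_i\le\frac1{2m\beta_i}\cdot\frac{24m^2R^2}{N^2}=\frac{12\delta}{N-i}.$$
For $i=N$, the variance is at most $\int(1-v_N)^2d\phi\le1-\rho_N\le6\delta$. The variances of the $v_i$ therefore add up to at most $12\delta(2+\log N)\le0.012$. Passing to the $u_i$ multiplies this by at most 4. QED

### The runs

For $1\le i<N$, define a kernel $P_i$ as follows. Given $x$, draw $z$ uniformly from the section of $L_{\beta_i}$ over $x$. Take $n_i$ hit and run steps in $L_{\beta_i}$, and then discard $z$. If the section is empty, stay at $x$. The kernel $P_i$ is reversible for $\phi_i$.

By Lemma 3(b) and non-negative definiteness, we can choose
$$n_i\le C\beta_i^{-1}k\log k\log N$$
so that $P_i$ has norm at most $1/(10N)$ on the mean-zero functions in $L^2(\phi_i)$.

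Let $\Omega$ consist of the sequences $(x_0,\dots,x_{N-1})$ in $K$. Put
$$Y=x_{N-1},\qquad V=\prod_{i=1}^Nv_i(x_{i-1}),\qquad\rho=\prod_{i=1}^N\rho_i .$$
A forward run draws $x_0$ from $\phi_0$, and then $x_i$ from $P_i(x_{i-1},\cdot)$ for $i=1,\dots,N-1$. A backward run from $y$ sets $x_{N-1}=y$, and draws $x_{i-1}$ from $P_i(x_i,\cdot)$ for $i=N-1,\dots,1$.

Since $\sum_{i<N}\beta_i^{-1}\le N(1+\log N)$, the number of steps in either run is at most
$$\sum_in_i\le CkN\log k\log^2N\le Ck^2R^2\log^4(kR).\tag{9}$$

**Lemma 6.** *Condition (4) holds with $\kappa=2$.*

**Proof.** By reversibility,
$$\phi_{i-1}(dx_{i-1})P_i(x_{i-1},dx_i)=u_i(x_{i-1})\,\phi_i(dx_i)P_i(x_i,dx_{i-1}).$$
Apply this for $i=1,\dots,N-1$, and then use $\phi_{N-1}=u_N\phi$. The result is $dF/dB=V/\rho$.

Define $T_i:L^2(\phi_i)\to L^2(\phi_{i-1})$ by $T_ig=u_iP_ig$, where $P_Ng$ means $\int g\,d\phi$. Then
$$\int(V/\rho)^2dB=\int(V/\rho)\,dF=\int T_1T_2\cdots T_N1\,d\phi_0\le\prod_{i=1}^N\|T_i\|.$$
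The squared norm of $u_ig$ in $L^2(\phi_{i-1})$ is $\int u_i^3g^2\,d\phi_i$. Since $u_i\le2$ and $u_i$ has mean 1,
$$\int u_i^3\,d\phi_i\le1+4\operatorname{Var}_{\phi_i}u_i.$$
Split $P_ig$ into its mean and the remainder, to get
$$\|T_i\|\le(1+4\operatorname{Var}_{\phi_i}u_i)^{1/2}+\frac{\sqrt8}{10N}\le1+2\operatorname{Var}_{\phi_i}u_i+\frac{0.3}N .$$
By Lemma 5, the product is at most $e^{0.4}<2$. QED

Theorem 4 follows from Theorem 3, Lemma 6, and (9).

## 6. Three Examples

In these examples $\mu$ is point mass at 0, and $s$ is the indicator of 0. Procedures need not be blind, but as in section 1 they must output a listed state.

**Example 1.** *There is a reversible ergodic chain, with no spectral gap, for which every exact procedure takes infinitely many steps on average.*

**Construction.** From 0, go to $j\ge1$ with chance $2^{-j}$. From $j$, return to 0 with chance $1/j$, and otherwise stay. Then $\phi(0)=1/3$ and $\phi(j)=j2^{-j}/3$. To output $j$, a procedure must at some point step from 0 to $j$. If its mean number of steps is $M$, this has chance at most $M2^{-j}$. So $M\ge j/3$ for every $j$.

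**Example 2.** *There is a geometrically ergodic chain, not reversible, for which the same conclusion holds.*

**Construction.** From 0, go to $(j,j)$ with chance $2^{-j}$. Then move deterministically through $(j,j-1),\dots,(j,1)$ and back to 0. The return time is aperiodic and has an exponential moment, so the chain is geometrically ergodic. The states with first coordinate $j$ have stationary mass $j2^{-j}/3$, and can be entered only from 0. Argue as before.

**Example 3.** *There is a chain covered by Theorem 1 for which no randomized stopping time $\tau$ along one path has $X_\tau\sim\phi$ and $E\tau<\infty$.*

**Construction.** Take the walk $P$ of section 3, started at 0. Suppose such a $\tau$ exists, and let $g(t)$ be the mean number of visits to $t$ before $\tau$. Counting net crossings from $t$ to $t+1$ gives
$$\tfrac13g(t)-\tfrac23g(t+1)=P\{X_\tau>t\}=2^{-t-1}.$$
So $2^tg(t)$ drops by $3/2$ whenever $t$ increases by 1. This is impossible, since $g\ge0$.

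## 7. Literature Review

Hit and run goes back to Boneh and Golan, and to Smith (1984). Diaconis and Freedman (1998) treat arbitrary densities. The two features of the process that they isolate, reversibility and a local Doeblin condition, are the inputs to Corollary 2. For convex bodies, Lovász and Vempala (2006) bound the conductance of all sets, however small, and Kook and Vempala (2026) prove (7). Such bounds are what we need: by Example 1, a trap of very small mass can still defeat exact sampling.

Exact sampling from a chain that can only be simulated was studied by Asmussen, Glynn and Thorisson (1992). They show that on infinite spaces some prior information is necessary. For finite spaces, see also Lovász and Winkler (1995).

Coupling from the past is due to Propp and Wilson (1996). Fill (1998) gives a related method using time reversal, and Murdoch and Green (1998) use Doeblin's condition on continuous spaces. Foss and Tweedie (1998) show that the basic form of coupling from the past requires uniform ergodicity. Kendall (2004) shows that a dominated form exists for geometrically ergodic chains. His is an existence theorem, and the couplings it needs are not available from simulating the chain.

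Another line of work starts from the regenerative representation of $\phi$ (Hobert and Robert, 2004). Blanchet and Meng (2005) and Flegal and Herbei (2012) implement it by Bernoulli factories, under drift and minorization conditions. These methods do not use reversibility, so by Example 2 they cannot have finite mean running time in general. Lee, Doucet and Łatuszyński (2014) obtain a finite mean for uniformly ergodic chains with an atom. These papers are the closest predecessors of Theorem 1. The regeneration coin in Corollary 2 is that of Mykland, Tierney and Yu (1995).

Jerrum, Valiant and Vazirani (1986) obtain exact sampling from deterministic approximate counting. Göbel, Liu, Manurangsi and Pappik (2024) turn a finite chain with absolute spectral gap $\gamma$ into an exact sampler, with mean time of order $\gamma^{-1}\log(1/\min\phi)$. With very small probability, their sampler computes the output distribution by brute force. That device, applied to a walk on a fine grid, offers another route to expected polynomial time for convex bodies, with a logarithmic factor of order at least $k$. The contribution of Theorem 4 is the bound $k^2(R/r)^2$ up to logarithms, obtained without discretization or enumeration.

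The forward and backward runs of section 5 are annealed importance sampling (Jarzynski, 1997; Neal, 2001). The schedule is modeled on the Gaussian cooling of Cousins and Vempala (2018). Their method samples approximately with $k^2(R/r)^2+k^3$ membership queries, up to logarithms; our count is in chords. Faster approximate samplers are known when the largest covariance eigenvalue is much smaller than $R^2$ (Kook and Vempala, 2025). Theorem 4 does not match those refinements.

Markov chains indexed by trees are studied by Benjamini and Peres (1994). The re-rooting in Proposition 1 is a finite form of the mass transport argument; see Häggström (1997). Anand and Jerrum (2022) use a subcritical recursion of a different kind to sample spin systems exactly. I do not know of an earlier appearance of the branching procedure, or of the identity in Proposition 1.
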